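\documentclass[a4paper]{amsart}
\usepackage{amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Snk}{\mathcal{S}^{n,k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\numberwithin{theorem}{section}

\title[$k$-Locally PSD relaxations on random signed regular graphs]{The Exact Value of $k$-Locally Positive Semidefinite Relaxations on Random Signed Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A symmetric matrix is $k$-locally PSD if all of its $k\times k$ principal submatrices are positive semidefinite. Replacing a PSD constraint by this condition is a standard way to relax a semidefinite program. We compute the limiting value of this relaxation on sparse random instances. Fix $d\ge3$ and $0<\alpha<1$, let $k=n^{\alpha+o(1)}$, and let $A$ be the adjacency matrix of a random $d$-regular graph on $n$ vertices with independent uniform edge signs. We prove that the maximum of $\langle A,X\rangle$ over $k$-locally PSD matrices of trace one converges in probability to
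\[
\lambda_\alpha=(d-1)^{1/(1+\alpha)}+(d-1)^{\alpha/(1+\alpha)}.
\]
More generally, on every fixed polynomial in $A$ the relaxation behaves as if the spectrum of $A$ were $[-\lambda_\alpha,\lambda_\alpha]$. It follows that $\lambda_\alpha I-A$ has factor width $n^{\alpha+o(1)}$, and that the degree $k$ Sherali--Adams value of random $d$-regular 2XOR is $\frac12+\Theta(d^{-\alpha/(1+\alpha)})$. The upper bound comes from an inequality that holds for all symmetric matrices, and the lower bound shows that the exponent in this inequality is optimal.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{$k$-Locally positive semidefinite matrices}
Large semidefinite programs are often relaxed by requiring only small principal submatrices to be positive semidefinite (PSD). For $2\le k\le n$, let $\Snk$ be the cone of real symmetric $n\times n$ matrices whose $k\times k$ principal submatrices are all PSD. Its elements are called \emph{$k$-locally PSD}. The dual cone consists of the sums of matrices $vv^\top$ in which $v$ is \emph{$k$-sparse}, that is, has at most $k$ nonzero entries. The least $k$ for which a PSD matrix is such a sum is its \emph{factor width} \cite{BCPT}.

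In experiments, these relaxations often have nearly the same optimal value as the original program. Blekherman, Dey, Molinaro and Sun \cite{BDMS} set out to explain this. They noted that comparing optimal values appears to be very difficult, and they studied the Frobenius distance from $\Snk$ to the PSD cone instead. Blekherman, Dey, Shu and Sun \cite{BDSS} then used hyperbolic polynomials to obtain sharp bounds on the least eigenvalue of a matrix in $\Snk$. The possible spectra were studied further in \cite{Koz,ABDLR}. These results do not settle the question about optimal values. For instance, the normalized Frobenius distance stays bounded away from zero even when $k$ is a small constant multiple of $n$ \cite{BDMS}.

\emph{Our goal is to compute the optimal value itself, as a function of $k$, on a natural family of instances.}

\subsection{The local eigenvalue}
The simplest semidefinite program computes the largest eigenvalue of a symmetric matrix $M$. Its relaxation is
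\[
\Lambda_k(M)=\max\{\langle M,X\rangle : X\in\Snk,\ \tr X=1\}.
\]
Let $\|M\|_1$ be the largest absolute row sum of $M$. Conic duality and the inequality $2|X_{xy}|\le X_{xx}+X_{yy}$ give the following.

\begin{observation}\label{obs}
The matrix $\lambda I-M$ is PSD of factor width at most $k$ if and only if $\lambda\ge\Lambda_k(M)$. Moreover,
$\lambda_{\max}(M)=\Lambda_n(M)\le\dots\le\Lambda_2(M)\le\|M\|_1$.
\end{observation}

A \emph{random signed $d$-regular graph} is a uniformly random simple $d$-regular graph on $n$ vertices whose edges carry independent uniform signs $\sigma_e\in\{\pm1\}$. Let $A$ be its signed adjacency matrix. Then $\Lambda_2(A)=d$, as $X=(I+A)/n$ shows, and $\Lambda_n(A)\to2\sqrt{d-1}$. The latter is also the limiting value of the Goemans--Williamson program for the associated 2XOR problem; see \cite{MS,MOP2}. This leaves two questions.
\begin{itemize}
\item \emph{How does $\Lambda_k(A)$ pass from $d$ to $2\sqrt{d-1}$ as $k$ grows?}
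\item \emph{For a general matrix, how much of a spectral bound can $k\times k$ constraints certify?}
\end{itemize}

The closest earlier results concern the Sherali--Adams hierarchy, whose solutions have $k$-locally PSD moment matrices. Charikar, Makarychev and Makarychev \cite{CMM} showed that its Max-Cut value on sparse random graphs is nearly trivial when $k$ is a sufficiently small power of $n$. O'Donnell and Schramm \cite{OS} showed, using only local positivity, that $k=n^{O(\log(1/\varepsilon)/\log(1/\rho))}$ certifies the bound $\frac12+\varepsilon$ on graphs of normalized spectral radius $\rho$, provided that $\varepsilon$ is at least a small power of $\rho$. Hopkins, Schramm and Trevisan \cite{HST} extended their method to worst-case graphs. For large $d$, these works locate the exponent of $k$ up to constant factors. To our knowledge, the limit of $\Lambda_{n^\alpha}(A)$ was not known for any $d\ge3$ and $0<\alpha<1$.

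We determine this limit for all such $d$ and $\alpha$. We also answer the second question with the optimal exponent.

\subsection{Notation}
We write $\langle M,X\rangle=\tr(MX)$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the trace norm by $\|\cdot\|_*$. The degree $d\ge3$ is fixed, $n\to\infty$ with $dn$ even, and
\[
b=d-1,\qquad \lambda_\alpha=b^{1/(1+\alpha)}+b^{\alpha/(1+\alpha)}.
\]
As $\alpha$ goes from $0$ to $1$, the number $\lambda_\alpha$ decreases strictly from $d$ to $2\sqrt b$. An event holds \emph{with high probability} if its probability tends to $1$.

Section~\ref{sec:main} states the results and Section~\ref{sec:open} lists open questions. Section~\ref{sec:pre} collects background, and the later sections contain the proofs.

\section{Main results}\label{sec:main}

\subsection{A bound for all matrices}

\begin{theorem}\label{thm:general}
Let $3\le k\le n$, let $M$ be symmetric, and let $X\in\Snk$ have trace one. For every even $m\ge2$,
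\begin{equation}\label{eq:general}
\langle M,X\rangle^m\le\|M\|^m\sqrt{1+\frac n{k-2}}+\frac{m^2}{k-1}\|M\|_1^m .
\end{equation}
In particular, fix $0<\alpha\le1$ and $0<\rho<1$. If $k=n^{\alpha+o(1)}$, $\|M\|_1\le1$ and $\|M\|\le\rho$, then
\begin{equation}\label{eq:rho}
\Lambda_k(M)\le\rho^{2\alpha/(1+\alpha)}+o(1).
\end{equation}
\end{theorem}

The idea of using local positivity to pass from $M$ to a high power of $M$ is due to \cite{OS}. We obtain the right exponent by combining it with a bound on the trace norm of a locally PSD matrix. Both steps are derived from the eigenvalue bound of \cite{BDSS}.

\subsection{The exact value on random signed regular graphs}

\begin{theorem}\label{thm:main}
Fix $d\ge3$ and $0<\alpha<1$, and let $k=n^{\alpha+o(1)}$. Let $A$ be the adjacency matrix of a random signed $d$-regular graph. For every fixed real polynomial $P$,
\[
\Lambda_k(P(A))\longrightarrow\max_{|x|\le\lambda_\alpha}P(x)\qquad\text{in probability.}
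\]
In particular $\Lambda_k(A)\to\lambda_\alpha$. The limit of $\Lambda_k(A)$ is unchanged if $X$ is also required to have constant diagonal.
\end{theorem}

The number $\lambda_\alpha$ is the norm of the adjacency operator of the infinite $d$-regular tree on $\ell^{1+\alpha}$; see \cite{FP}. Thus the full semidefinite program computes the $\ell^2$ norm of the tree, and blocks of size $n^\alpha$ compute its $\ell^{1+\alpha}$ norm. For $d=3$, blocks of size $\sqrt n$ give the value $2.847\ldots$, which closes about $89\%$ of the gap between $3$ and $2\sqrt2$. The whole gap closes if and only if $k=n^{1-o(1)}$.

Note that
\begin{equation}\label{eq:size}
\tfrac23\,d^{-\alpha/(1+\alpha)}\le\lambda_\alpha/d\le2\,d^{-\alpha/(1+\alpha)}.
\end{equation}
Since $\|A/d\|\le2/\sqrt d$ with high probability, the matrices $A/d$ with $d\geq 5$ attain \eqref{eq:rho} within a factor of $3$. Hence the exponent in \eqref{eq:rho} cannot be improved for any $\alpha$.

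Most of the work lies in the lower bound. It produces locally PSD matrices that imitate an eigenvector for an eigenvalue which $A$ does not have. For a walk $\pi$, let $\sigma(\pi)$ be the product of the signs of its steps.

\begin{theorem}\label{thm:construct}
Fix $d\ge3$, $0<\alpha<1$ and $2\sqrt b<\lambda<\lambda_\alpha$. Define $\varphi_0=1$, $\varphi_1=\lambda/d$ and $b\varphi_{i+1}=\lambda\varphi_i-\varphi_{i-1}$. Fix $\varepsilon>0$ and an integer $i_0$. With high probability, a random signed $d$-regular graph admits a matrix $X\in\mathcal S^{n,\lfloor n^\alpha\rfloor}$ with unit diagonal such that, for each $i\le i_0$,
\[
|\sigma(\pi)X_{xy}-\varphi_i|\le\varepsilon
\]
for all but $\varepsilon n$ of the non-backtracking walks $\pi$ of length $i$. Here $x$ and $y$ are the ends of $\pi$.
\end{theorem}

For $|\lambda|\le2\sqrt b$, PSD matrices of this kind come from the Gaussian waves of \cite{CGHV}. Beyond $2\sqrt b$ no PSD matrix has this property once $\varepsilon$ is small and $i_0\ge1$.

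\subsection{Factor width and the Sherali--Adams hierarchy}

\begin{corollary}\label{cor:width}
Fix $d\ge3$ and $2\sqrt b<\lambda<d$, and let $y_-<y_+$ be the roots of $y^2-\lambda y+b$. For a random signed $d$-regular graph, with high probability the factor width of $\lambda I-A$ is
\[
n^{\log y_-/\log y_+\,+\,o(1)}.
\]
\end{corollary}

A signed graph defines the 2XOR constraints $s_xs_y=\sigma_{xy}$ on variables $s_x\in\{\pm1\}$. A degree $k$ Sherali--Adams solution is a family of distributions on assignments, one for each set of at most $k$ variables, with consistent marginals. Let $\mathrm{SA}_k$ be the maximum, over such families, of the average probability that a constraint is satisfied.

\begin{corollary}\label{cor:SA}
In the setting of Theorem~\ref{thm:main}, with high probability,
\[
\frac12+\frac1\pi\arcsin\frac{\lambda_\alpha}d-o(1)\le\mathrm{SA}_k\le\frac12+\frac{\lambda_\alpha}{2d}+o(1).
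\]
Hence $\mathrm{SA}_k=\frac12+\Theta(d^{-\alpha/(1+\alpha)})$, with absolute implied constants.
\end{corollary}

For this model, Corollary~\ref{cor:SA} identifies the exponent in the tradeoff found in \cite{OS}. It covers every $\alpha<1$, whereas the lower bounds of \cite{CMM} concern small $\alpha$.

\section{Conclusions and open questions}\label{sec:open}
On random signed regular graphs, the $k$-locally PSD relaxation replaces the limiting spectrum $[-2\sqrt b,2\sqrt b]$ by an explicit larger interval, which depends only on $\log k/\log n$.

Three questions remain. Our lower bound uses the random signs, and we have not proved the corresponding formula for Max-Cut on unsigned random regular graphs. Next, one can replace $P(A)$ by a noncommutative polynomial in independent random signed permutation matrices. Does the relaxation then compute the spectrum in the $C^*$-algebra associated with the $\ell^{1+1/\alpha}$ representations of the free group \cite{Oka}? Finally, the two bounds on $\mathrm{SA}_k-\frac12$ in Corollary~\ref{cor:SA} differ by a factor of up to $\pi/2$, and we do not know the limit of $\mathrm{SA}_k$.

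\section{Preliminaries}\label{sec:pre}

\subsection{Linear algebra}
We use the following consequence of the hyperbolic relaxation.

\begin{theorem}[{\cite[Corollary 1]{BDSS}}]\label{thm:BDSS}
If $2\le k\le n$ and $X\in\Snk$, then $\lambda_{\min}(X)\ge-\tr X/(k-1)$.
\end{theorem}

If $X\in\Snk$ and $D$ is diagonal, then $DXD\in\Snk$. If $X_{xx}>0$, then the Schur complement of this entry lies in $\mathcal S^{n-1,k-1}$ and has trace at most $\tr X$. If $X_{xx}=0$, then row $x$ vanishes, and we take the Schur complement to be the matrix with row and column $x$ deleted.

\subsection{Random regular graphs}
In the \emph{configuration model}, each vertex has $d$ half-edges, and the $dn$ half-edges are paired uniformly at random. The result is simple with probability bounded away from zero, and it is then a uniform simple $d$-regular graph \cite{Bol}. So it suffices to prove high probability statements in this model.

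\begin{theorem}[\cite{MOP}; see also \cite{Bor}]\label{thm:norm}
For a random signed $d$-regular graph, $\|A\|\le2\sqrt b+o(1)$ with high probability.
\end{theorem}

Since the graph has few short cycles, the empirical distribution of the eigenvalues of $A$ converges to the Kesten--McKay law. Its support is $[-2\sqrt b,2\sqrt b]$.

\subsection{Non-backtracking walks}
From now on, every walk is non-backtracking. Let $T$ be a signed graph formed by pairing some of the half-edges. Let $A_\ell(T)_{xy}$ be the sum of $\sigma(\omega)$ over the walks $\omega$ of length $\ell$ from $x$ to $y$ in $T$. For $\ell\ge1$, let $W_\ell(T)_{ff'}$ be the corresponding sum over the walks with first half-edge $f$ and last half-edge $f'$. Both matrices are symmetric.

Let $\Pi:\R^n\to\R^{dn}$ copy the value at each vertex to its half-edges, and put $N=\Pi\Pi^\top-I$. Then $\|\Pi\|=\sqrt d$, $\|N\|=b$, and
\[
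A_\ell=\Pi^\top W_\ell\,\Pi,\qquad W_{i+j}=W_i\,N\,W_j.
\]

On a signed $d$-regular graph we have $A_\ell=p_\ell(A)$, where $p_0=1$, $p_1=x$, $p_2=x^2-d$ and $p_{\ell+1}=xp_\ell-bp_{\ell-1}$ for $\ell\geq2$. In terms of Chebyshev polynomials of the second kind, $p_\ell(2\sqrt b\,x)=b^{\ell/2}\big(U_\ell(x)-U_{\ell-2}(x)/b\big)$ for $\ell\ge2$. Therefore
\begin{equation}\label{eq:cheb}
|p_\ell(x)|\le2(\ell+1)b^{\ell/2}\ \ \text{if }|x|\le2\sqrt b,\qquad |p_\ell(\pm(y+b/y))|\ge y^\ell/2\ \ \text{if }y\ge\sqrt b.
\end{equation}

\section{Proof of Theorem~\ref{thm:general}}

\begin{lemma}\label{lem:basic}
Let $k\ge3$, and let $X\in\Snk$ have trace one.
\begin{enumerate}
\item[(a)] For every symmetric $B$, we have $\langle B^2,X\rangle\ge-\|B\|_1^2/(k-1)$.
\item[(b)] We have $\|X\|_*\le\sqrt{1+n/(k-2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $v\in\R^n$, put $D=\diag(|v_x|^{1/2})$ and write $v=Dy$ with $\|y\|^2=\sum_x|v_x|$. Theorem~\ref{thm:BDSS}, applied to $DXD$, gives
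\[
v^\top Xv\ge-\frac1{k-1}\Big(\sum_x|v_x|\Big)\Big(\sum_x|v_x|X_{xx}\Big).
\]
Sum this inequality over the columns $v$ of $B$.

(b) Completing the square in $v_x$ and applying Theorem~\ref{thm:BDSS} to the Schur complement gives
\[
v^\top Xv\ge-\frac1{k-2}\sum_{y\ne x}v_y^2.
\]
Let $O$ be a symmetric orthogonal matrix with $\langle O,X\rangle=\|X\|_*$. Apply the last inequality to column $x$ of $sI-O$, and sum over $x$. We get $s^2+1-2s\|X\|_*\ge-n/(k-2)$. Now take $s=\|X\|_*$.
\end{proof}

To prove \eqref{eq:general}, we may assume that $\|M\|_1=1$ and that $\mu=\langle M,X\rangle$ is positive. Then $\mu\le1$. Write $m=2j$ and substitute $x=M/\mu$ in the identity
\[
x^{2j}-2jx+2j-1=j(x-1)^2+\sum_{i=0}^{j-2}(j-1-i)\big(x^{i+2}-x^i\big)^2 .
\]
Each matrix that is squared on the right has absolute row sums at most $2\mu^{-j}$, and the coefficients add up to at most $j^2$. Lemma~\ref{lem:basic}(a) gives
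\[
\mu^{-m}\langle M^m,X\rangle-1\ge-\frac{m^2\mu^{-m}}{k-1}.
\]
Since $\langle M^m,X\rangle\le\|M\|^m\|X\|_*$, inequality \eqref{eq:general} follows from Lemma~\ref{lem:basic}(b).

For \eqref{eq:rho}, take the least even $m$ with $\rho^m\le(nk)^{-1/2}$. The right side of \eqref{eq:general} is then $O(m^2/k)$, and $(m^2/k)^{1/m}\to\rho^{2\alpha/(1+\alpha)}$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:width} and~\ref{cor:SA}}
In this section we assume Theorem~\ref{thm:construct}.

\subsection{The upper bound}
By Theorem~\ref{thm:norm}, it suffices to consider a deterministic sequence of signed $d$-regular graphs with $\|A\|\le2\sqrt b+o(1)$, together with matrices $X\in\Snk$ of trace one. We have $|\langle A^j,X\rangle|\le d^j$. After passing to a subsequence, $\langle P(A),X\rangle$ therefore converges for every polynomial $P$. By Lemma~\ref{lem:basic}(a), the limit is nonnegative on squares. So it equals $\int P\,d\eta$ for a probability measure $\eta$ on $[-d,d]$.

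Fix a large $\ell$ and put $M=p_\ell(A)^2$. Counting walks gives $\|M\|_1\le4b^{2\ell}$, and \eqref{eq:cheb} gives $\|M\|\le5(\ell+1)^2b^\ell$ for large $n$. Applying \eqref{eq:rho} to $M/(4b^{2\ell})$, we get
\[
\int p_\ell^2\,d\eta\le5(\ell+1)^2\,b^{2\ell/(1+\alpha)}.
\]
Let $\ell\to\infty$. By the second part of \eqref{eq:cheb}, the support of $\eta$ contains no point $\pm(y+b/y)$ with $y>b^{1/(1+\alpha)}$. Hence $\eta$ is supported on $[-\lambda_\alpha,\lambda_\alpha]$, which proves the upper bound.

\subsection{The lower bound}
By continuity, it suffices to show that $\Lambda_k(P(A))\ge P(\lambda)-o(1)$ with high probability whenever $|\lambda|<\lambda_\alpha$. If $|\lambda|\le2\sqrt b$, take $X=\psi\psi^\top$, where $\psi$ is a unit eigenvector with eigenvalue near $\lambda$.

Since $A$ and $-A$ have the same law, we may now assume $2\sqrt b<\lambda<\lambda_\alpha$. Choose $\alpha'>\alpha$ with $\lambda<\lambda_{\alpha'}$. Apply Theorem~\ref{thm:construct} with $\alpha'$ and $i_0=\deg P$. The resulting matrix $X$ lies in $\Snk$, and its entries lie in $[-1,1]$. For $1\le i\le i_0$,
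\[
\tfrac1n\langle p_i(A),X\rangle=db^{i-1}\varphi_i+O(\varepsilon)=p_i(\lambda)+O(\varepsilon),
\]
where the second equality follows by comparing the two recurrences. Thus $\langle P(A),X/n\rangle=P(\lambda)+O(\varepsilon)$. The matrix $X/n$ has constant diagonal, so this also proves the last assertion of Theorem~\ref{thm:main}. \qed

\subsection{The corollaries}
For $\alpha=\log y_-/\log y_+$ we have $\lambda=\lambda_\alpha$. Since $\lambda_\alpha$ is strictly decreasing, Corollary~\ref{cor:width} follows from Observation~\ref{obs} and Theorem~\ref{thm:main}.

The second moment matrix $X$ of a degree $k$ Sherali--Adams solution lies in $\Snk$ and has unit diagonal. The value of the solution is $\frac12+\langle A,X\rangle/(2dn)$, which gives the upper bound in Corollary~\ref{cor:SA}. Conversely, take $X$ from Theorem~\ref{thm:construct} as above. On each set of at most $k$ variables, use the signs of a Gaussian vector whose covariance is the corresponding submatrix of $X$. These distributions are consistent, and they satisfy the constraint on $xy$ with probability $\frac12+\frac1\pi\arcsin(\sigma_{xy}X_{xy})$. Letting $\lambda\to\lambda_\alpha$ gives the lower bound. The last assertion follows from \eqref{eq:size}. \qed

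\section{Proof of Theorem~\ref{thm:construct}}

\subsection{Proof roadmap}
Let $G$ be a signed graph from the configuration model. Put
\[
k=\lfloor n^\alpha\rfloor,\qquad L=\log_bn,\qquad r=\lfloor(1+\alpha)L\rfloor .
\]
Write $\lambda=bt+1/t$, where $t=b^{-\tau}$ and $\frac\alpha{1+\alpha}<\tau<\frac12$. The other solution of this equation is $\bar t=1/(bt)$, and $\bar t<b^{-1/2}<t$. Define
\[
c_\ell=\frac{t^{\ell+1}}{1-t^2}-\frac{\bar t^{\,\ell+1}}{1-\bar t^{\,2}}.
\]
Then $c_0>0$, $\lambda c_0=dc_1$ and $\lambda c_\ell=c_{\ell-1}+bc_{\ell+1}$. Hence $c_\ell=c_0\varphi_\ell$.

Let $Z$ be the set of vertices on cycles of length at most $g=\alpha L/2$, including loops and double edges. Obtain $H$ from $G$ by deleting all edges that meet $Z$. We will show that
\[
Y=\sum_{\ell=0}^rc_\ell A_\ell(H)
\]
becomes $k$-locally PSD after adding $o(1)I$. There are two main steps. Lemma~\ref{lem:small} shows that the same sum is nearly PSD on every small subgraph, whatever the signs are. Lemma~\ref{lem:reduce} shows that on a $k$-sparse vector, the walks that leave a suitable small subgraph almost cancel.

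The errors in both steps are governed by $\beta=\tau(1+\alpha)-\alpha>0$. Indeed, up to constant factors,
\begin{equation}\label{eq:beta}
kt^r,\qquad (t\sqrt b)^r\sqrt{k/n},\qquad k^{1-2\tau}(k/n)^\tau\qquad\text{are all equal to }n^{-\beta}.
\end{equation}
We fix $\delta>0$, sufficiently small in terms of $d,\alpha,\tau$. We write $f\lesssim f'$ if $f\le n^{C\delta}f'$ for large $n$, where $C$ does not depend on $\delta$ or $n$. This notation absorbs constants and fixed powers of $L$, even those that depend on $\delta$. Finally, put
\[
u=n^{\alpha+\delta},\qquad\gamma=\frac1{(1-\alpha-3\delta)L}.
\]

\subsection{Properties of the random graph}

\begin{lemma}\label{lem:sparse}
With high probability, $|Z|\le k$, and every subgraph of $G$ with $V$ vertices and $E\le u$ edges satisfies
\begin{equation}\label{eq:sparse}
(1-\gamma)E\le V.
\end{equation}
\end{lemma}

\begin{proof}
The expected number of cycles of length $j\le g$ is $O(b^j/j)$, so $\E|Z|=O(n^{\alpha/2})$.

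A minimal subgraph violating \eqref{eq:sparse} has minimum degree at least $2$, and $x=E-V>\gamma E$. To specify it, choose its vertices, two half-edges at each vertex, $2x$ further half-edges, and a pairing of these $2E$ half-edges. The expected number of such subgraphs is at most
\[
\frac{n^V}{V!}\Big(\frac{db}2\Big)^V\binom{dV}{2x}\frac{2^EE!}{(dn-2E)^E}\le b^V\Big(\frac{O(L^2)\,E}n\Big)^x\le\big(O(L^2)\,n^{-2\delta}\big)^x .
\]
Here we used $V<E<x/\gamma$ and $E\le u$. The sum over $x\ge1$ and $E<x/\gamma$ is $o(1)$.
\end{proof}

The next two lemmas are simple forms of the walk counting in \cite{Bor,MOP}. The \emph{pattern} of a tuple of walks records their lengths and which positions are occupied by the same vertex.

\begin{lemma}\label{lem:pattern}
Fix $h$. The $h$-tuples of walks of length at most $r$, in graphs of girth greater than $g$, have only $L^{O(1)}$ patterns. In such a tuple, the steps of one walk that use edges of another form $O(1)$ intervals.
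\end{lemma}

\begin{proof}
Cut the walks into $O(1)$ pieces of length at most $g/2$. By the girth assumption, each piece is a path, and two pieces meet in a common subpath or not at all. The positions of the ends of these subpaths determine the pattern.
\end{proof}

Call a subgraph $H'$ of $H$ \emph{tame} if $\|W_\ell(H')\|\le n^\delta b^{\ell/2}$ for $1\le\ell\le r$.

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] Fix the unsigned graph $G$ and a subgraph $H'$ of $H$. For large $n$, the graph $H'$ is tame with probability at least $1-n^{-11}$ over the signs.
\item[(b)] Fix $i\ge0$, and let $\ell\le r$. For each walk $\pi$ of length $i$ in $H$, let $\mathcal P_\pi$ be a set of walks of length $\ell$ in $H$ that differ from $\pi$ and have the same ends as $\pi$. If these sets do not depend on the signs, then
\[
\E\sum_\pi\Big(\sum_{\omega\in\mathcal P_\pi}\sigma(\omega)\Big)^2\le L^{O(1)}b^\ell,
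\]
where the expectation is over both the graph and the signs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The trace of $W_\ell(H')^{2h}$ is a sum over closed chains of $2h$ walks of length $\ell$. A term has nonzero expectation only if every edge is used an even number of times. It then has at most $h\ell$ distinct edges. By exploring a spanning tree, we see that each such pattern has $O(nb^{h\ell})$ realizations. So the expected trace is at most $nL^{O(1)}b^{h\ell}$. Apply Markov's inequality with a constant $h>7/\delta$.

(b) A triple $(\pi,\omega,\omega')$ contributes only if $\omega$ and $\omega'$ together use every edge an even number of times. The union of the three walks is then connected and has at most $\ell+i$ edges. It contains a cycle, since $\omega\ne\pi$. Fix the pattern, and choose a spanning tree and one further edge. There are $O(nb^\ell)$ ways to explore the tree in the configuration model, and the further edge is then present with probability $O(1/n)$. Now sum over the patterns.
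\end{proof}

\subsection{Positivity on small subgraphs}

\begin{lemma}\label{lem:small}
Let $T$ be a simple signed graph on the half-edges with at most $u$ edges, all of whose subgraphs satisfy \eqref{eq:sparse}. Then, uniformly in $T$ and its signs,
\[
\|W_\ell(T)\|\lesssim b^{\ell/2}\quad(1\le\ell\le r),\qquad\sum_{\ell=0}^rc_\ell A_\ell(T)\succeq-o(1)I.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a fractional orientation.} By \eqref{eq:sparse} and the max-flow min-cut theorem, we can give weights $z(f)\ge0$ to the half-edges of $T$ so that the two weights on each edge add up to $1-\gamma$ and the weights at each vertex add up to at most $1$. Suppose that a step leaves through $f$ and arrives through $f'$. The half-edges through which the next step can leave have total weight at most
\begin{equation}\label{eq:step}
1-z(f')=z(f)+\gamma.
\end{equation}
Call the step \emph{low} if $z(f)\le\delta$, and \emph{high} if $z(f')\le\delta$. No step is both, and reversing a walk exchanges the two notions. A \emph{climb} is a walk whose first step is low, whose last step is high, and whose other steps are neither. By \eqref{eq:step}, a climb has length at least $(1-2\delta)/\gamma\ge(1-\alpha-5\delta)L$. Distinct climbs inside a walk occupy disjoint sets of steps.

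Consider the walks of length $j$ with a given first half-edge and no low step. Add up the weights of the half-edges through which their last steps leave. By \eqref{eq:step}, this total grows by a factor of at most $1+\gamma/\delta$ when $j$ increases by one. Each term exceeds $\delta$, so there are at most
\[
q_j=\delta^{-1}(1+\gamma/\delta)^j
\]
such walks. Note that $q_j=O(1)$ for $j=O(L)$.

\emph{Step 2: norm bounds.} The bounds in this step are proved with all signs replaced by $+1$. They therefore hold for all signs and for all subfamilies of the walks concerned.

The matrix that counts walks of length $j$ with no low step has row sums at most $q_j$ and column sums at most $\min(b^j,2uq_j)$. So its norm is at most $q_j\min(b^j,2u)^{1/2}$. Its transpose counts walks with no high step.

Let $F_\ell$ be the part of $W_\ell(T)$ coming from walks that contain no climb. Let $R_\ell$ be the part coming from walks that are climbs. A walk that contains no climb consists of a walk with no low step followed by a walk with no high step. A climb has no low step after its first step, and its reverse is a climb. Hence
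\begin{equation}\label{eq:FR}
\|F_\ell\|\le b(\ell+1)\delta^{-1}q_\ell\min(b^{\ell/2},2u),\qquad\|R_\ell\|\le bq_\ell.
\end{equation}

A walk of length $\ell\le r$ contains $O(1)$ climbs, and their positions can be chosen in $L^{O(1)}$ ways. Cutting at these positions and using \eqref{eq:FR}, we get
\begin{equation}\label{eq:climbs}
\|W_\ell\|\lesssim b^{\ell/2},\qquad\|W_\ell-F_\ell\|\lesssim b^{\ell/2}\sqrt{k/n}\qquad(\ell\le r).
\end{equation}
The gain in the second bound comes from the minimum length of a climb. This proves the first assertion of the lemma.

Put $F=\sum t^\ell F_\ell$, $R=\sum t^\ell R_\ell$ and $W=\sum t^\ell W_\ell$, with sums over all $\ell\ge1$. By \eqref{eq:FR},
\[
\|F\|\lesssim k^{1-2\tau},\qquad\|R\|\lesssim(k/n)^\tau.
\]
By \eqref{eq:beta}, the product of these two bounds is $\lesssim n^{-\beta}$. When all signs are $+1$, cutting a walk at its climbs gives the entrywise inequality
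\[
W\le F+(I+FN)\sum_{j\ge0}R\big((N+NFN)R\big)^j\,(I+NF).
\]
So the series $W$ converges absolutely, and $\|W\|\lesssim k^{1-2\tau}$.

\emph{Step 3: the full series.} Let $K_t=I+\Pi^\top W\Pi=\sum_{\ell\ge0}t^\ell A_\ell(T)$. Given $v\in\R^n$, put $\psi=K_tv$ and $h=(I+NW)\Pi v$. Thus $h_f$ is the weighted sum over the walks that end at the vertex of $f$ and do not arrive through $f$. If $xy$ is an edge of $T$ with sign $\sigma$ and half-edges $f$ at $x$ and $f'$ at $y$, then
\[
\psi_x=h_f+t\sigma h_{f'},\qquad\psi_y=h_{f'}+t\sigma h_f.
\]
If a half-edge $f$ at $x$ is not in $T$, then $h_f=\psi_x$. Solving for $h$ shows that $\|h\|=O(\|\psi\|)$. We also have $v_x=\psi_x-\sum_{y\sim x}t\sigma h_{f'}$. Substituting for $h$ gives the Ihara--Bass identity (see \cite{Bass}) in the form
\[
\frac t{1-t^2}K_t=\big(\lambda I-A_1(T)-t(dI-D)\big)^{-1},
\]
where $D$ is the degree matrix of $T$.

The same computation shows that $K_s$ is invertible for all $0\le s\le t$. Since $K_0=I$, all of these matrices are positive definite. The displayed identity also holds with $\bar t$ in place of $t$, and with the same $\lambda$. Since $\bar t<t$ and $D\preceq dI$, we conclude that
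\begin{equation}\label{eq:full}
\frac t{1-t^2}K_t\succeq\frac{\bar t}{1-\bar t^{\,2}}K_{\bar t}\succ0.
\end{equation}

\emph{Step 4: truncation.} Let $K'$ be the part of $K_t$ coming from walks that contain a climb. Inclusion--exclusion over sets of marked climbs gives the absolutely convergent expansion
\[
v^\top K'v=\sum_{j\ge0}(-1)^j\,h^\top R\big((N+NWN)R\big)^jh.
\]
Since $K_t\succ0$, we have $\|\psi\|^2\le\|K_t\|\,v^\top K_tv$. Therefore
\[
|v^\top K'v|\lesssim\|R\|\,\|K_t\|\,v^\top K_tv\lesssim n^{-\beta}\,v^\top K_tv.
\]
Now
\[
\sum_{\ell=0}^rt^\ell A_\ell(T)=K_t-K'+\Pi^\top\Big(\sum_{\ell=1}^{r}t^\ell(W_\ell-F_\ell)-\sum_{\ell>r}t^\ell F_\ell\Big)\Pi.
\]
By \eqref{eq:beta}, \eqref{eq:FR} and \eqref{eq:climbs}, the last term has norm $\lesssim n^{-\beta}$. So the left side is $\succeq(1-\epsilon)K_t-\epsilon I$ for some $\epsilon\lesssim n^{-\beta}$.

For $\bar t$, Step 2 gives $\bar t^{\,\ell}\|W_\ell\|\lesssim(\bar t/t)^\ell k^{1-2\tau}$. Hence the terms of $K_{\bar t}$ with $\ell>r$ have total norm $\lesssim n^{-(1-2\tau)}$. Together with \eqref{eq:climbs}, this also gives $\|K_{\bar t}\|\lesssim1$. Using \eqref{eq:full}, we obtain
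\[
\sum_{\ell=0}^rc_\ell A_\ell(T)\succeq-\epsilon\,\frac{\bar t}{1-\bar t^{\,2}}K_{\bar t}-o(1)I\succeq-o(1)I.\qedhere
\]
\end{proof}

\subsection{Reduction to small subgraphs}

\begin{lemma}\label{lem:reduce}
There is a constant $C_0$, independent of $\delta$, such that the following holds with high probability. For every $k$-sparse unit vector $v$, there is a subgraph $T$ of $H$ with at most $u$ edges such that
\begin{equation}\label{eq:reduce}
\big|v^\top\big(A_\ell(H)-A_\ell(T)\big)v\big|\le n^{C_0\delta}\,b^{\ell/2}\sqrt{k/n}\qquad\text{for all }\ell\le r.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a good event.} Markov's inequality for polynomials states that $|q'(0)|\le2r^2\max_{[0,1]}|q|$ when $\deg q\le r$. By the Hahn--Banach theorem, there is a probability measure $\nu$ on $[0,1]$ such that
\begin{equation}\label{eq:markov}
|q'(0)|\le2r^2\int|q|\,d\nu\qquad\text{whenever }\deg q\le r.
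\end{equation}
Define a random set $\xi$ of edges of $H$ by drawing $\theta$ from $\nu$ and then including each edge independently with probability $\theta$.

Let $f$ and $f'$ be half-edges of the same edge $e$ of $H$, possibly equal. Let $\kappa_j(f,f')$ be the sum of $\sigma(\omega)$ over the walks $\omega$ of length $j$ in $H$ that start through $f$, use $e$ only once, and can be continued through $f'$.

Let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:sparse} hold, that $H$ is tame, and that
\[
\Pr\nolimits_\xi(H\setminus\xi\text{ is not tame})\le n^{-10},\qquad\sum_{f,f'}\kappa_j(f,f')^2\le n^\delta b^j\quad(j\le r).
\]
By Lemmas~\ref{lem:sparse} and~\ref{lem:moments}, with $i=0,1$ in part (b), the event $\mathcal G$ holds with high probability.

The matrices in \eqref{eq:reduce} have norm $O(n^2)$. So it suffices to treat the vectors $v$ in an $n^{-3}$-net, which can be taken to have size at most $(3n^4)^k$. There are at most $(n+1)^k$ possibilities for $Z$ on $\mathcal G$. Fix $v$ and a value of $Z$. Let $\mathcal B$ be the event that $\mathcal G$ holds, that $Z$ has this value, and that no admissible $T$ satisfies \eqref{eq:reduce}. By a union bound, it suffices to show that $\Pr(\mathcal B)<\exp(-m)$, where $m=\lceil7k\ln n\rceil$. Suppose otherwise. From now on $H$ denotes $G$ with the edges meeting the fixed set $Z$ deleted.

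\emph{Step 2: choosing $T$.} We use the density restoring argument of \cite{GLMWZ}. Among all signed partial pairings $T$ that avoid $Z$, choose one that maximizes
\[
\Pr(\mathcal B\mid T\subseteq G)\exp(-|T|/L),
\]
where $|T|$ is the number of edges. Comparing with the empty pairing gives $|T|\le mL\le u$ and $\Pr(\mathcal B\mid T\subseteq G)\ge\exp(-m)$. In particular, $T$ is a subgraph of $H$ for some graph in $\mathcal B$, so Lemma~\ref{lem:small} applies to $T$.

Let $\Pr_T$ be the law of $G$ given $T\subseteq G$, and let $\mu$ be $\Pr_T$ conditioned on $\mathcal B$. For every further partial pairing $T'$ that avoids $Z$, and every event $\mathcal E$, we have
\begin{equation}\label{eq:dense}
\mu(T'\subseteq G)\le\exp(|T'|/L)\Pr\nolimits_T(T'\subseteq G),\qquad\mu(\mathcal E)\le\exp(m)\Pr\nolimits_T(\mathcal E).
\end{equation}
The first inequality follows from maximality and Bayes' rule. We will show that this $T$ satisfies \eqref{eq:reduce} with $\mu$-probability $1-o(1)$, provided that $C_0$ is large enough. This contradicts $\mu(\mathcal B)=1$.

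Let $S$ be the union of the support of $v$ and the vertices met by $T$, so that $|S|\lesssim k$. Put $w=\Pi v$. Cutting each walk at its first edge outside $T$ gives
\[
v^\top\big(A_\ell(H)-A_\ell(T)\big)v=\sum_{j=0}^{\ell-1}a_j^\top W_{\ell-j}(H)\,w.
\]
Here $a_j$ is the restriction of $NW_j(T)w$, or of $w$ when $j=0$, to the half-edges outside $T$. These vectors are not random, they are supported on half-edges at $S$, and $\|a_j\|\lesssim b^{j/2}$ by Lemma~\ref{lem:small}.

Sort the entries of $a_j$ by decreasing absolute value and split them into blocks of sizes $1,2,4,\dots$. The entries in the block of size $s$ are at most $s^{-1/2}\|a_j\|$ in absolute value. Altogether there are $L^{O(1)}$ blocks and lengths to consider. It therefore suffices to prove the following claim.

\smallskip
\noindent\emph{Claim.} Let $a$ be a fixed vector supported on at most $s\lesssim k$ half-edges at $S$ outside $T$, with entries at most $s^{-1/2}$ in absolute value. Let $1\le\ell\le r$. With $\mu$-probability at least $1-n^{-\delta/2}$,
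\[
|a^\top W_\ell(H)w|\lesssim b^{\ell/2}\sqrt{k/n}.
\]

\emph{Step 3: the first $i$ steps.} Let $i\ge1$ be the largest integer with $sb^i\le n$. We consider walks in $H$ that start through the support of $a$. Call such a walk \emph{fresh} if it repeats no vertex and all its vertices after the first lie outside $S$. Call it \emph{stopped} if it is not fresh but all its proper prefixes are. Fresh and stopped walks repeat no edge and use no edge of $T$.

Under $\Pr_T$, expose the pairing along a walk of length $j\le i$. There are at most $sb^{j-1}$ choices of the first half-edge and the turns. For the walk to be stopped, its last half-edge must be paired into $S$ or into an earlier vertex. This has probability $O((|S|+j)/n)$. By \eqref{eq:dense}, passing to $\mu$ increases the expected count by at most a constant factor. So, with $\mu$-probability at least $1-Ln^{-\delta}$,
\begin{equation}\label{eq:stopped}
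\#\{\text{stopped walks of length }j\}\lesssim sb^jk/n\qquad(j\le i).
\end{equation}

Next we show that, with $\mu$-probability at least $1-n^{-\delta}$,
\begin{equation}\label{eq:flat}
\text{at most $n^\delta$ fresh or stopped walks of length $\le i$ end at any one vertex.}
\end{equation}
Fix a constant $h>3/\delta$ and count the $h$-tuples of such walks with a common end. Fix one of the patterns allowed by Lemma~\ref{lem:pattern}, and expose the walks in turn under $\Pr_T$. There are at most $sb^i\le n$ choices for the first walk. Each later walk consists of edges already exposed, which the pattern determines, and of $O(1)$ maximal segments of new edges. Such a segment starts at a known vertex or through the support of $a$. It has length at most $i$, and it ends at a known vertex. So the expected number of ways to choose it is $O(sb^i/n)=O(1)$. By \eqref{eq:dense}, the expected number of tuples under $\mu$ is at most $nL^{O(1)}$. Markov's inequality gives \eqref{eq:flat}.

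Assume \eqref{eq:stopped} and \eqref{eq:flat}. Give a walk $\omega$ with first half-edge $f_0$ the weight $a_{f_0}\sigma(\omega)$. Let $y_j(f)$ be the total weight of the stopped walks of length $j$ with last half-edge $f$. Then
\[
\|y_j\|^2\le s^{-1}n^\delta\,\#\{\text{stopped walks of length }j\}\lesssim b^jk/n\qquad(j\le i).
\]
The walks with a stopped prefix of length $j\le\min(i,\ell)$ contribute $y_j^\top NW_{\ell-j}(H)w$ to $a^\top W_\ell(H)w$, or $y_\ell^\top w$ when $j=\ell$. Since $H$ is tame, this is $\lesssim b^{\ell/2}\sqrt{k/n}$ in absolute value. Fresh walks of length $\ell$ end outside $S$ and contribute nothing. This proves the claim when $\ell\le i$.

\emph{Step 4: longer walks.} Let $\ell>i$. It remains to treat the walks whose first $i$ steps form a fresh walk. Call the edge of step $i+1$ the \emph{marked} edge. It is not in $T$, and it is not among the first $i$ edges. Let $x(f)$ be the total weight of the fresh walks of length $i$ that can be continued through $f$. By \eqref{eq:flat} and the choice of $i$,
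\begin{equation}\label{eq:sup}
|x(f)|\le n^\delta s^{-1/2}\lesssim\sqrt{b^i/n}.
\end{equation}
This bound holds for all signs, and for every subfamily of these walks.

The walks that use the marked edge for the second time at step $i+j+1$ contribute
\[
\sum_{f,f'}x(f)\,\kappa_j(f,f')\,\big(W_{\ell-i-j}(H)w\big)_{f'}.
\]
On $\mathcal G$, this is $\lesssim b^{\ell/2}/\sqrt n$ in absolute value, by \eqref{eq:sup} and the Cauchy--Schwarz inequality.

Let $\Phi$ be the contribution of the walks that use the marked edge only once. Let $\Phi_\xi$ be the part of $\Phi$ coming from walks whose marked edge is in $\xi$ and whose other edges are not. Given $\theta$, a walk with $j$ distinct edges is counted with probability $\theta(1-\theta)^{j-1}$. So $\E_\xi[\Phi_\xi\mid\theta]$ is a polynomial in $\theta$ of degree at most $r$, and its derivative at $0$ is $\Phi$. By \eqref{eq:markov},
\[
|\Phi|\le2r^2\,\E_\xi|\Phi_\xi|.
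\]
We can write
\[
\Phi_\xi=\sum_{e=\{f,f'\}\in\xi\setminus T}\sigma_e\big(x^\xi(f)\,y^\xi(f')+x^\xi(f')\,y^\xi(f)\big).
\]
Here $x^\xi$ is defined like $x$, but in $H\setminus\xi$. The vector $y^\xi$ is $NW_{\ell-i-1}(H\setminus\xi)w$, or $w$ when $\ell=i+1$. Neither vector depends on the signs in $\xi$.

Let $\mathcal O$ be the event that \eqref{eq:flat} holds and that $H\setminus\xi$ is tame. This event does not depend on the signs in $\xi$ either. Under $\Pr_T$, condition on the unsigned graph, on $\xi$, and on the signs outside $\xi$. On $\mathcal O$, the quantity $\Phi_\xi$ is then a sum of independent uniform signs, with coefficients of Euclidean norm $\lesssim b^{\ell/2}/\sqrt n$. Khintchine's and Jensen's inequalities give
\[
\Big(\E_T\big(\E_\xi\,|\Phi_\xi|\mathbf 1_{\mathcal O}\big)^{2m}\Big)^{1/2m}\lesssim\sqrt m\,b^{\ell/2}/\sqrt n\lesssim b^{\ell/2}\sqrt{k/n}.
\]
By Markov's inequality, $\E_\xi|\Phi_\xi|\mathbf 1_{\mathcal O}$ exceeds three times this bound with $\Pr_T$-probability at most $\exp(-2m)$. By \eqref{eq:dense}, the $\mu$-probability is at most $\exp(-m)$.

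Finally, we always have $|\Phi_\xi|\le n^3$. So on $\mathcal G$, and when \eqref{eq:flat} holds, the complement of $\mathcal O$ contributes at most $n^{-7}$ to $\E_\xi|\Phi_\xi|$. This proves the claim and the lemma.
\end{proof}

\subsection{Completing the construction}
Assume the conclusions of Lemmas~\ref{lem:sparse} and~\ref{lem:reduce}. Let $v$ be a $k$-sparse unit vector, and take $T$ as in Lemma~\ref{lem:reduce}. Since $|c_\ell|=O(t^\ell)$, relations \eqref{eq:reduce} and \eqref{eq:beta} give
\[
\Big|v^\top Yv-\sum_{\ell=0}^rc_\ell\,v^\top A_\ell(T)v\Big|\lesssim(t\sqrt b)^r\sqrt{k/n}\lesssim n^{-\beta}.
\]
By Lemma~\ref{lem:small}, we have $v^\top Yv\ge-o(1)$, uniformly in $v$. So there is a sequence $\epsilon_n\to0$ such that $Y+\epsilon_nI$ lies in $\Snk$ and has positive diagonal. Let $X=D(Y+\epsilon_nI)D$, where the positive diagonal matrix $D$ is chosen to give $X$ unit diagonal. Then $X\in\Snk$.

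Fix $0\le i\le i_0$. For a walk $\pi$ of length $i$ in $H$ with ends $x,y$, the difference $Y_{xy}-c_i\sigma(\pi)$ is a sum over the other walks from $x$ to $y$. By Lemma~\ref{lem:moments}(b) and the triangle inequality,
\[
\Big(\E\sum_\pi\big(Y_{xy}-c_i\sigma(\pi)\big)^2\Big)^{1/2}\le L^{O(1)}(t\sqrt b)^r=o(\sqrt n).
\]
So with high probability $\sigma(\pi)Y_{xy}=c_i+o(1)$ for all but $o(n)$ of these walks. The case $i=0$ shows that all but $o(n)$ diagonal entries of $D$ equal $c_0^{-1/2}+o(1)$. Each vertex lies on $O(1)$ walks of length $i$, and only $O(|Z|)=o(n)$ walks of length $i$ in $G$ are missing from $H$. Hence
\[
\sigma(\pi)X_{xy}=c_i/c_0+o(1)=\varphi_i+o(1)
\]
for all but $o(n)$ walks $\pi$ of length $i$ in $G$. This proves Theorem~\ref{thm:construct}. \qed

\end{document}
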